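\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}
\usepackage[margin=3cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\gep}{\varepsilon}
\newcommand{\cT}{\mathcal T}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{Poisson brackets and Chow--Rashevskii theorems\\ for pursuit evasion differential games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give higher order conditions for capture in nonlinear pursuit evasion games. The vector fields of control theory are replaced by smooth functions $h(x,p)$, homogeneous but possibly nonlinear in $p$, whose modulus does not exceed the Isaacs Hamiltonian $H$. If a Poisson bracket of length $k$ of such functions does not vanish at the outer normal of a fat target with $C^2$ boundary, then nearby the capture time is $O(d^{1/k})$, where $d$ is the distance from the target. If the brackets of length at most $k$ have no common zero over a connected open set, a ball of radius $r$ in it is captured in time $O(\log(1/r))$ for $k=2$ and $O(r^{2-k})$ for $k\geq3$. These rates are optimal, and a point may be impossible to reach.

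We also prove three necessary and sufficient conditions. The first is for small time capture of all smooth fat targets, when $H$ is comparable to $\max_i|h_i|$. The second is for capture of all balls within all subdomains, when the game is real analytic; the capture time is then at most polynomial in $1/r$. The third is for small time capture of a generic point, when the evader switches among finitely many driftless systems.
\end{abstract}

\noindent\emph{2010 Mathematics Subject Classification:} Primary 49N75; Secondary 93B05, 35F21, 49L25.

\noindent\emph{Keywords:} Differential games, capturability conditions, Poisson brackets, Isaacs equation, H\"older regularity

\section{Introduction}

We study the differential game
\begin{equation}\label{eqgame}
\dot x_t=F(x_t,a_t,b_t),\qquad x_0=x\in\R^n.
\end{equation}
The pursuer chooses $a_t\in A$ and wants to bring the state to a closed target $\cT$. The evader chooses $b_t\in B$ and wants to prevent this. The capture time $T(x)$ is governed by the Isaacs Hamiltonian
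\begin{equation}\label{eqH}
H(x,p)=\min_{b\in B}\max_{a\in A}\{-F(x,a,b)\cdot p\},
\end{equation}
which in general is neither convex nor coercive in $p$. The target is \emph{small time locally capturable} (STLC) at $x_o\in\cT$ if $T(x)\to0$ as $x\to x_o$. Suppose that $\cT$ is \emph{fat}, that is, the closure of an open set, and has a smooth boundary with outer normal $\nu$. The classical sufficient condition is $H(x_o,\nu(x_o))>0$, see \cite{so93,bcd}. It gives the case $k=1$ of the estimate
\begin{equation}\label{eqest}
T(x)\leq C\,d(x,\cT)^{1/k}\quad\hbox{for $x$ near }x_o.
\end{equation}
When there is no evader, conditions of every order are known, beginning with the Chow--Rashevskii theorem. Soravia \cite{so} derives such conditions by composing the Hamiltonians of the available vector fields. He points out that higher order sufficient conditions are missing for games. This is the problem that we address.

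To move along a Lie bracket one follows vector fields forward and backward with errors of higher order, whereas the evader perturbs the motion at first order. One can restrict attention to the vector fields that the pursuer can follow whatever the evader does. However, these may all be zero in games that the pursuer wins (Examples \ref{exthree} and \ref{exspeed}). We therefore move fronts instead of points. Call a smooth function $h(x,p)$, positively homogeneous of degree one in $p$, \emph{reversible} if $|h|\leq H$. The pursuer can move a smooth front with normal velocity $h$ and also with normal velocity $-h$. Commutators of these motions produce Poisson brackets. This leads to the following results.

\begin{itemize}
\item If a bracket of length $k$ of reversible Hamiltonians does not vanish at $(x_o,\nu(x_o))$, then (\ref{eqest}) holds (Theorem \ref{thmfat}).
\item If the brackets of length at most $k$ have no common zero over a connected open set, the pursuer can steer any point to within distance $r$ of any other. The time needed is $O(\log(1/r))$ for $k=2$ and $O(r^{2-k})$ for $k\geq3$ (Theorem \ref{thmchow}). In contrast with control systems, these bounds cannot be improved.
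\item If $H$ is comparable to the maximum modulus of finitely many reversible Hamiltonians, then all smooth fat targets are STLC if and only if no open piece of a subbundle of a conormal bundle is invariant under their flows (Theorem \ref{thmiff}).
\item In a real analytic game, with no further structure, the pursuer can reach every ball within every subdomain if and only if there is no analytic semipermeable submanifold. In that case a ball of radius $r$ is reached in time at most polynomial in $1/r$ (Theorem \ref{thman}).
\item Exact capture of a point needs more. We give a sufficient condition for general games in terms of Lie brackets (Theorem \ref{thmpoint}). It is also necessary at generic points when the evader switches among finitely many driftless systems (Theorem \ref{thmswitch}).
\end{itemize}
For instance, let an adversary switch at will among finitely many analytic bracket generating driftless systems. Approximate controllability always survives, while exact local controllability can fail at every point. We do not characterize small time capturability of one given fat target. For targets of intermediate dimension we obtain only what follows from our results on points.

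We now describe the closest earlier work. For control systems, (\ref{eqest}) under a transversal Lie bracket is proved by Bardi, Feleqi and Soravia \cite{bfs}, who also review the older literature. The reduction of a linear game to a control problem is Pontryagin's first direct method \cite{po}. Semipermeable surfaces are due to Isaacs \cite{is}, and Cardaliaguet \cite{ca} described nonsmooth victory domains by inequalities on proximal normals. Poisson brackets occur in the theory of singular characteristics \cite{me} and of commuting Hamilton--Jacobi equations \cite{bt,cv}. Our rank condition is the one used for subelliptic systems of pseudodifferential operators \cite{bcn}. Bony \cite{bo} proved that the functions vanishing on the exterior normals of a closed set are stable under Poisson brackets, see \cite[Section 8.5]{ho}. Applied to the evader's victory domain, this would give finiteness of the capture time in Theorem \ref{thmchow}, but no estimate. We borrow an argument of maximal dimension from Krener \cite{kr}, and the induction in the Appendix is modelled on Kohn's algorithm \cite{ko}.

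The paper is organized as follows. Section 2 contains the asymptotic formulas and one verification lemma for each player. Section 3 treats fat targets, and Section 4 treats approximate and exact capture of a point. Examples are in Section 5. The Appendix proves a quantitative form of Bony's lemma and the estimate needed for analytic games.

\section{Preliminaries and notations: asymptotic formulas for fronts}

Balls $B_r(x)$ are open, smooth means $C^\infty$, and submanifolds are embedded and nonempty but need not be closed. The constants $c,C>0$ may change from line to line. For functions of $(x,p)\in\R^{2n}$ we put
$$\vec h=(\partial_ph,-\partial_xh),\qquad \{h,g\}=\partial_ph\cdot\partial_xg-\partial_xh\cdot\partial_pg.$$
With $[f,f']=Df'\,f-Df\,f'$ we have $\{f\cdot p,f'\cdot p\}=[f,f']\cdot p$. A function is a bracket of length one, and lengths add under $\{\cdot,\cdot\}$.

To each bracket we attach a \emph{word} $(g_1,\dots,g_N)$. A function $h$ has word $(h)$. If $h,g$ have words $I,J$, then $\{h,g\}$ has word $IJI^{-1}J^{-1}$, where inversion reverses the order and changes all signs. Given a word, a function $u$ and $t>0$, we consider
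\begin{equation}\label{eqfront}
\partial_sw+g_j(x,\nabla w)=0\quad\hbox{for }(j-1)t\leq s\leq jt,\ j=1,\dots,N,\qquad w(0,\cdot)=u.
\end{equation}
This problem takes the place of the balanced trajectories of \cite{so}.

\begin{lem}\label{lemfront}
Let $h$ be a bracket of length $k$ of functions in $C^{k+2}_c(\R^{2n})$ supported in $\{|p|\leq2\}$. There are $c,C$, depending only on $n$, $k$ and a bound for the $C^{k+2}$ norms, with the following property. Let $0<r\leq1$, $u\in C^2(\R^n)$, $|D^2u|\leq1/r$ and $0<t\leq cr$. Then the method of characteristics solves (\ref{eqfront}) on $[0,Nt]\times\R^n$ for the word of $h$, and
\begin{equation}\label{eqc2}
|D^2_xw|\leq 2/r,\qquad |\nabla w-\nabla u|\leq Ct/r,
\end{equation}
\begin{equation}\label{eqtaylor}
|w(Nt,x)-u(x)+t^kh(x,\nabla u(x))|\leq Ct^{k+1}/r.
\end{equation}
\end{lem}
\begin{proof}
The characteristic field of $g$ in the variables $(x,p,w)$ is
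$$\hat g=(\partial_pg,\,-\partial_xg,\,p\cdot\partial_pg-g).$$
Let $(X_s(y),P_s(y))$ be the first two components of the characteristic issued from $(y,\nabla u(y),u(y))$. Then $X_s=y+O(s)$, $P_s=\nabla u+O(s)$, $DX_s=I+O(s/r)$ and $DP_s=D^2u+O(s/r)$. For small $c$ the map $X_s$ is thus a diffeomorphism of $\R^n$. Hence the solution exists, $\nabla w(s,\cdot)=P_s\circ X_s^{-1}$, and (\ref{eqc2}) follows.

A direct computation gives $[\hat g,\hat g']=\widehat{\{g,g'\}}$. By the classical formula for commutators of flows, the composed flow at time $Nt$ is $\mathrm{id}+t^k\hat h+O(t^{k+1})$. Put $x=X_{Nt}(y)$ and $p=\nabla u(y)$. If $|p|>2$ the characteristic does not move and (\ref{eqtaylor}) is trivial. Otherwise, evaluating $h$ at $(y,p)$,
\begin{align*}
w(Nt,x)&=u(y)+t^k(p\cdot\partial_ph-h)+O(t^{k+1}),\\
u(x)&=u(y)+t^kp\cdot\partial_ph+O(t^{k+1}+t^{2k}/r).
\end{align*}
We subtract and use $h(y,p)=h(x,\nabla u(x))+O(t^k/r)$.
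\end{proof}

By Euler's identity, $w$ is constant along a characteristic that stays where the $g_j$ are positively homogeneous of degree one in $p$.

\subsection{Pursuit evasion games}

Throughout, $A$ and $B$ are compact metric spaces and $F$ is continuous, bounded by $L$, and $L$-Lipschitz in $x$. Hence
$$|H(x,p)-H(y,q)|\leq L|p|\,|x-y|+L|p-q|.$$
Controls are measurable. A \emph{strategy} of the pursuer is a nonanticipating map $\alpha$ from controls $b_\cdot$ to controls $a_\cdot$. For an open set $\Omega$ and $x\in\Omega$ we define
$$T_{\cT,\Omega}(x)=\inf_\alpha\sup_{b_\cdot}\ \inf\{t\geq0:\ x_t\in\cT,\ x_s\in\Omega\hbox{ for }s\leq t\},\qquad T=T_{\cT,\R^n}.$$

We also need a semicontinuous variant. Let $U\subset\Omega$ be open and nonempty. We denote by $\tau(x)=\tau_{U,\Omega}(x)\in[0,+\infty]$ the infimum of the times $t$ for which there are a strategy and compact sets $K_1\subset U$, $K_2\subset\Omega$ such that, for all $b_\cdot$, the trajectory from $x$ reaches $K_1$ within time $t$ without leaving $K_2$. Clearly $\tau=0$ in $U$, and $T_{\cT,\Omega}\leq\tau$ if $U\subset\cT$.

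By Gronwall's inequality the same strategy works from all nearby points, with slightly larger compact sets. Therefore $\tau$ is upper semicontinuous. Moreover, suppose that a strategy brings every trajectory from $x$ to a compact set $K\subset\Omega$, within time $t$ and inside a fixed compact subset of $\Omega$. Then
\begin{equation}\label{eqdpp}
\tau(x)\leq t+\max_K\tau.
\end{equation}
To see this, cover $K$ by finitely many neighborhoods in each of which one strategy works within time $\max_K\tau+\gep$, and change strategy at the first hitting time of $K$.

The next two lemmas use the standard sampling construction of Krasovskii and Subbotin \cite{ks}.

\begin{lem}\label{lempur}
(i) Let $\overline B_{L\sigma}(x)\subset\Omega$. Let $w$ be continuous on $[0,\sigma]\times\overline B_{L\sigma}(x)$ and of class $C^1$ on each slab of a finite partition of $[0,\sigma]$ into closed intervals. If $\partial_sw+H(\cdot,\nabla w)\geq0$, there is $z\in\overline B_{L\sigma}(x)$ with
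$$w(0,z)\leq w(\sigma,x),\qquad \tau(x)\leq\sigma+\tau(z).$$
(ii) For every $m>0$, the function $v=\min(\tau,m)$ is a viscosity subsolution of $H(x,\nabla v)\leq1$ in $\Omega$.

\noindent(iii) If the restriction of $\phi\in C^1$ to $\{\tau=+\infty\}$ has a local minimum at $x$, then $H(x,\nabla\phi(x))\leq0$.
\end{lem}
\begin{proof}
(i) Take a fine partition of $[0,\sigma]$. At a node $s_i$ let $p_i=\nabla w(\sigma-s_i,x_{s_i})$, and choose a Borel map $a(\cdot)$ with $-F(x_{s_i},a(b),b)\cdot p_i\geq H(x_{s_i},p_i)$ for all $b\in B$. The pursuer plays $a(b_s)$ until the next node. Then $\frac d{ds}w(\sigma-s,x_s)\leq o(1)$ as the mesh tends to zero, uniformly in $b_\cdot$. So for each $\gep>0$ we can apply (\ref{eqdpp}) to
$$K=\{z\in\overline B_{L\sigma}(x):w(0,z)\leq w(\sigma,x)+\gep\}.$$
Let $z$ be a limit point, as $\gep\to0$, of maximum points of $\tau$ on these sets.

(ii) Suppose that $v-\phi$ has a local maximum at $x$ and $H(x,\nabla\phi(x))>\eta>1$. Applying (i) to $w=\phi-\eta s$ with $\sigma$ small gives $z$ near $x$ with $\phi(z)\leq\phi(x)-\eta\sigma$ and $v(z)\geq v(x)-\sigma$, a contradiction. The same choice of $w$, with $\eta>0$, proves (iii).
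\end{proof}

\begin{lem}\label{lemeva}
Let $Q$ be compact, let $\phi_1,\dots,\phi_l$ be $C^1$ near $[0,t]\times Q$, and put $\phi=\max_j\phi_j$. Let $\omega:\R\to\R$ be Lipschitz and suppose that
$$\partial_s\phi_j-H(x,\nabla\phi_j)\geq-\omega(\phi)\quad\hbox{at the points of $[0,t]\times Q$ where }\phi_j=\phi.$$
Given $x\in Q$, let $\dot\psi=-\omega(\psi)$, $\psi(0)=\phi(0,x)$. For every strategy and every $\gep>0$ there is a control $b_\cdot$ such that $\phi(s,x_s)\geq\psi(s)-\gep$ for $s\leq t$, as long as the trajectory stays in $Q$.
\end{lem}
\begin{proof}
At each node of a fine partition the evader selects $j$ with $\phi_j=\phi$, and a point $b$ that attains the minimum in (\ref{eqH}) for $p=\nabla\phi_j$. He keeps both until the next node. This defines $b_\cdot$ inductively, since the strategy is nonanticipating. The function $\xi(s)=\phi_j(s,x_s)$, with the current $j$, does not exceed $\phi(s,x_s)$ and can only jump upward. Between nodes $\dot\xi\geq-\omega(\xi)-o(1)$. Gronwall's inequality concludes the proof.
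\end{proof}

\begin{defin}
A \emph{Hamiltonian} is a smooth function on an open conic subset of $\R^n\times(\R^n\setminus\{0\})$, positively homogeneous of degree one in $p$. It is \emph{available} if $h\leq H$ and \emph{reversible} if $|h|\leq H$.

The game is \emph{symmetric} in $\Omega$ if there are Hamiltonians $h_1,\dots,h_m$ such that
\begin{equation}\label{eqsym}
\max_i|h_i|\leq H\leq C\max_i|h_i|\quad\hbox{on }\Omega\times(\R^n\setminus\{0\}).
\end{equation}

It is a \emph{switching game} if $B$ is finite, $A=[-1,1]^m$ and $F(x,a,b)=\sum_ia_if_i^b(x)$ with smooth vector fields $f_i^b$. Then $H=\min_b\sum_i|f_i^b\cdot p|$. We call $b$ a \emph{mode} and put $\cD^b=\mathrm{span}\{f_1^b,\dots,f_m^b\}$.
\end{defin}

\begin{rem}\label{remsw}
A switching game with one mode is a symmetric control system, and (\ref{eqsym}) holds with $h_i=f_i\cdot p$. More generally, let $\Omega$ be bounded and suppose that over $\overline\Omega$ no $p\neq0$ annihilates two of the $\cD^b$. Then $H=\sum_i|f^b_i\cdot p|$ in a conic neighborhood of the annihilator of $\cD^b$. Multiply the functions $f_i^b\cdot p$ by a cutoff, homogeneous of degree zero, supported in that neighborhood and equal to one near the annihilator. Away from the annihilators use a small multiple of $|p|$, also cut off. This gives (\ref{eqsym}). If every mode is bracket generating of step at most $k$, the Poisson brackets of length at most $k$ of these Hamiltonians have no common zero.
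\end{rem}

\section{Small time local capturability of fat targets}

The open ball of radius $r$ with outer normal $p\neq0$ at the boundary point $y$ will be denoted by
$$O_r(y,p)=\{z:\ 2r\,p\cdot(z-y)+|p|\,|z-y|^2<0\}.$$

\subsection{Sufficient conditions of any order}

The following estimate is uniform in the radius, which will matter in Section 4.

\begin{prop}\label{proppush}
Let $x_o\in\Omega$ and $|p_o|=1$. Let $h$ be a bracket of length $k$ of Hamiltonians that are reversible near $(x_o,p_o)$, and suppose that $h(x_o,p_o)\neq0$. There are $c,C$, independent of $U$, such that $\tau=\tau_{U,\Omega}$ satisfies
$$\tau(x)\leq\sup_{O_r(y,p)\cap\Omega}\tau+C|x-y|^{1/k}$$
whenever $|p|=1$, $|y-x_o|+|p-p_o|\leq c$, $0<r\leq1$ and $|x-y|\leq cr^k$.
\end{prop}
\begin{proof}
Change the sign of one entry of the bracket if necessary. Then there is a neighborhood $\mathcal N\subset\Omega\times\R^n$ of $(x_o,p_o)$ where $h\geq2\kappa>0$ and all entries are reversible. Shrinking $\mathcal N$, we multiply the entries by a cutoff equal to one on $\mathcal N$ and apply Lemma \ref{lemfront} with
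$$u(z)=p\cdot(z-y)+\frac{|z-y|^2}{2r},\qquad\hbox{so that }\{u<0\}=O_r(y,p).$$
Take $t$ larger than $(2|x-y|/\kappa)^{1/k}$ and arbitrarily close to it. If $c$ is small, so are $t/r$ and $|x-y|/r$. By (\ref{eqc2}), $(z,\nabla w(s,z))\in\mathcal N$ for $|z-x|\leq LNt$, and hence $\partial_sw+H(z,\nabla w)\geq0$ there. By (\ref{eqtaylor}),
$$w(Nt,x)\leq2|x-y|-\kappa t^k<0.$$
Lemma \ref{lempur}(i) now provides $z\in\Omega$ with $u(z)<0$ and $\tau(x)\leq Nt+\tau(z)$.
\end{proof}

\begin{thm}\label{thmfat}
Suppose that near $x_o\in\partial\cT$ the target is the closure of an open set with $C^2$ boundary and outer unit normal $\nu$. Suppose that a Poisson bracket of length $k$ of Hamiltonians, reversible in a conic neighborhood of $(x_o,\nu(x_o))$, does not vanish at that point. Then
$$T(x)\leq C\,d(x,\cT)^{1/k}$$
in a neighborhood of $x_o$. In particular $\cT$ is STLC at $x_o$.

If $\partial\cT$ is compact and the assumptions hold at each of its points with brackets of length at most $k$, then $\{T<+\infty\}$ is open and $T$ is locally $1/k$-H\"older continuous in it.
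\end{thm}
\begin{proof}
Let $x\notin\cT$ be close to $x_o$ and let $y$ be its projection on $\cT$. Then $O_r(y,\nu(y))\subset\cT$ for a fixed $r>0$. We apply Proposition \ref{proppush} with $U=\mathrm{int}\,\cT$ and $\Omega=\R^n$.

For the second part, compactness gives the estimate whenever $d(x,\cT)\leq\delta$, for some $\delta>0$. Let $T(x)<t$ and $e^{Lt}|x-x'|\leq\delta$. From $x'$ the pursuer uses a strategy that captures from $x$ within time $t$, until the trajectory from $x$ hits $\cT$. At that moment he is within distance $e^{Lt}|x-x'|$ of the target. Hence $T(x')\leq t+C(e^{Lt}|x-x'|)^{1/k}$, and both assertions follow.
\end{proof}

\begin{rem}
The same argument applies to words that are not commutators. Let $\cT=\{u\leq0\}$ with $u\in C^2$ and $\nabla u(x_o)\neq0$, and let $g_1,\dots,g_N$ be available near $(x_o,\nabla u(x_o))$. Suppose that the local solution of (\ref{eqfront}) satisfies $w(Nt,x_o)\leq-\kappa t^k$ for some $\kappa>0$ and all small $t$. Since $\nabla w$ is bounded, Lemma \ref{lempur}(i) gives $T(x)\leq C|x-x_o|^{1/k}$. For $g_j=-f_j\cdot p$ this is the estimate of \cite[Theorem 3.1]{so}.
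\end{rem}

\subsection{A necessary and sufficient condition for symmetric games}

We now assume (\ref{eqsym}). For a submanifold $M\subset\Omega$, possibly a point, let $N^*M=\{(x,p):x\in M,\ p\perp T_xM\}$.

\begin{defin}
A \emph{conormal patch} is a nonempty relatively open subset $W$ of $V\cap\{p\neq0\}$, where $V$ is a smooth vector subbundle of $N^*M$ for some smooth submanifold $M\subset\Omega$. It is \emph{invariant} if $\vec h_1,\dots,\vec h_m$ are tangent to $W$.
\end{defin}

On an invariant patch $\partial_ph_i\in T_xM$, so $h_i=p\cdot\partial_ph_i=0$. The same holds for every Poisson bracket, because its Hamiltonian field is also tangent to $W$. For a symmetric control system, an invariant patch exists exactly when all the $f_i$ are tangent to a submanifold of positive codimension.

\begin{thm}\label{thmiff}
For a game that is symmetric in $\Omega$ the following are equivalent.
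\begin{itemize}
\item[(i)] Every closed ball, and hence every fat target with $C^2$ boundary, is STLC at each of its boundary points in $\Omega$.
\item[(ii)] There is no invariant conormal patch.
\end{itemize}
\end{thm}
\begin{proof}
\emph{(i) implies (ii).} Let $W$ be an invariant patch. Choose local coordinates $(x',x'',y,z)$, with $z\in\R$ and the other groups possibly empty, such that $M=\{x''=0,\,y=0,\,z=0\}$, $V$ is spanned by $dy$ and $dz$, and $(0,dz)\in W$. Let $p',p''$ be dual to $x',x''$. Invariance gives $h_i=0$, $\partial_{p''}h_i=0$ and $\partial_{x''}h_i=0$ on $W$. By Taylor's formula and (\ref{eqsym}), near $(0,dz)$ we have
$$H\leq C_0\,(|y|+|z|+|p'|+|x''|^2+|p''|^2).$$
For $\eta>0$ put
$$\mu=\sqrt{|y|^2+\eta^2}+|x''|^2,\qquad\phi=z-2C_0(t-s)\mu,\qquad 0\leq s\leq t.$$
Then $|z|\leq|\phi|+2C_0t\mu$. The gradient $\nabla\phi$ is within $O(t)$ of $dz$, with $p'=0$ and $|p''|\leq4C_0t|x''|$. So for a small $t>0$, independent of $\eta$, we have in a fixed neighborhood of the origin
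$$H(x,\nabla\phi)\leq C_0|\phi|+2C_0\mu=C_0|\phi|+\partial_s\phi.$$
We may assume that trajectories issued close to the origin stay in that neighborhood up to time $t$. Start from $(0,0,0,z)$ with $z>0$ small, and choose $\eta$ so that $\phi>0$ initially. By Lemma \ref{lemeva}, against any strategy the evader keeps $\phi>0$, and thus $z>0$, up to time $t$. Hence a small closed ball through the origin that lies in $\{z\leq0\}$ is not STLC there.

\emph{(ii) implies (i).} Suppose that the closure of an open ball $U$ is not STLC at $x_o\in\partial U\cap\Omega$, and let $\tau=\tau_{U,\R^n}$. By upper semicontinuity $\tau(x_o)>0$. Fix $0<\ell<\tau(x_o)$ and for $0<r\leq1$ define the conic set
$$S_r=\{(x,p):\ x\in\Omega,\ p\neq0,\ \tau(x)\geq\ell+r,\ \tau\leq\ell-r\hbox{ on }O_r(x,p)\}.$$
It is nonempty for small $r$. We shall find an invariant patch inside one of these sets.

\emph{Step 1. If $(x,p),(x,q)\in S_r$ and $p\cdot q\geq0$, then $(x,p+q)\in S_{r/2}$.} Indeed $2|p+q|\geq|p|+|q|$, which gives $O_{r/2}(x,p+q)\subset O_r(x,p)\cup O_r(x,q)$.

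\emph{Step 2. For each $(\bar x,\bar p)\in S_r$ there is $r'>0$ such that the flow of $\pm\vec h_i$ maps the points of $S_r$ near $(\bar x,\bar p)$ into $S_{r'}$ for all small times.} By homogeneity it suffices to consider unit covectors. Let $g=\pm\chi h_i$, where $0\leq\chi\leq1$ is a cutoff with small support, equal to one near $(\bar x,\bar p)$. Then $|g|\leq H$ over $\Omega$. Fix $r'\leq r/4$ with $\overline B_{3r'}(\bar x)\subset\Omega$. Let $(x,p)\in S_r$ be close to $(\bar x,\bar p)$, let $s>0$ be small compared with $r'$, and let $(x',p')$ be the image of $(x,p)$ under the flow of $\vec g$ at time $s$. We have $1/2\leq|p'|\leq2$.

Solve (\ref{eqfront}) for the word $(g)$ and $u(z)=p\cdot(z-x)+|z-x|^2/(2r)$. Then $w(s,x')=0$ and $\nabla w(s,x')=p'$. By (\ref{eqc2}),
$$w(s,z)\leq p'\cdot(z-x')+|z-x'|^2/r<0\quad\hbox{for }z\in O_{r'}(x',p').$$
Lemma \ref{lempur}(i) therefore gives
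\begin{equation}\label{eqball}
\tau\leq\ell-r+s\quad\hbox{on }O_{r'}(x',p').
\end{equation}
Next solve (\ref{eqfront}) for the word $(-g)$ and $\tilde u(z)=p'\cdot(z-x')+|p'|\,|z-x'|^2/r'$. The characteristic from $(x',p')$ returns to $(x,p)$, so the solution vanishes at $(s,x)$. By Lemma \ref{lempur}(i) there is $z$ with $\tilde u(z)\leq0$ and $\tau(z)\geq\ell+r-s$. But $\{\tilde u\leq0\}\subset O_{r'}(x',p')\cup\{x'\}$, so (\ref{eqball}) forces $z=x'$. Thus $(x',p')\in S_{r'}$.

\emph{Step 3.} Among all smooth submanifolds contained in some $S_r$, choose one, $W$, of maximal dimension $d$. Any smooth map with values in a set $S_r$ then has rank at most $d$. Applying this to the flows of Step 2 and to the dilations of $p$, we see that the fields $\vec h_i$ and $(0,p)$ are tangent to $W$.

Replace $W$ by an open subset on which the projection to $\R^n$ is a submersion onto a submanifold $M$, and on which any two covectors have positive scalar product. Let $W_x$ be the fibre over $x\in M$. On the manifold of triples $(x,p,q)$ with $p,q\in W_x$, the map $(x,p,q)\mapsto(x,p+q)$ has rank
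$$\dim M+\dim(T_pW_x+T_qW_x).$$
By Step 1 this is at most $d=\dim M+\dim W_x$. Hence $V_x=T_pW_x$ does not depend on $p\in W_x$. It depends smoothly on $x$, and it contains $W_x$ because the field $(0,p)$ is tangent. So $W$ is an open subset of the vector bundle $V$.

Finally $\tau>\ell$ on $M$, so $M$ does not meet $O_r(x,p)$ for $(x,p)\in W\subset S_r$. This implies $p\perp T_xM$. Therefore $V\subset N^*M$, and $W$ is an invariant conormal patch.
\end{proof}

\section{Capturability of a point}

\subsection{Approximate capture under a rank condition}

\begin{thm}\label{thmchow}
Let $\Omega$ be open and connected, and let $h_1,\dots,h_m$ be reversible Hamiltonians on $\Omega\times(\R^n\setminus\{0\})$. Suppose that their Poisson brackets of length at most $k$ have no common zero, where $k\geq2$. For every compact $Q\subset\Omega$ there is $C$ such that, for all $x,y\in Q$ and all small $r>0$,
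$$T_{\overline B_r(y),\Omega}(x)\leq\begin{cases}C\log(1/r)&\hbox{if }k=2,\\ C\,r^{2-k}&\hbox{if }k\geq3.\end{cases}$$
\end{thm}
\begin{proof}
We may assume that $Q$ is connected. Choose $r_0\leq1$ so that the closed $2r_0$-neighborhood $Q'$ of $Q$ lies in $\Omega$, and let $\tau=\tau_{B_r(y),\Omega}$. Cover $Q'\times\{|p|=1\}$ by finitely many of the neighborhoods given by Proposition \ref{proppush}. Since $B_\rho(z)=O_\rho(z+\rho p,p)$ for every unit vector $p$, we obtain
$$\sup_{B_{\rho+c\rho^k}(z)}\tau\leq\sup_{B_\rho(z)}\tau+C\rho\qquad(z\in Q,\ \rho\leq r_0).$$
After $O(\rho^{1-k})$ steps the radius has doubled. Thus
\begin{equation}\label{eqdoub}
\sup_{B_{2\rho}(z)}\tau\leq\sup_{B_\rho(z)}\tau+C\rho^{2-k}\qquad(z\in Q,\ \rho\leq r_0/2).
\end{equation}
Summing over $\rho=r,2r,4r,\dots$ gives the required bound for $\tau$ on $B_{r_0/2}(y)$. Any $x\in Q$ is joined to $y$ by a chain of a bounded number of points of $Q$, with steps at most $r_0/2$. We apply (\ref{eqdoub}) with $\rho=r_0/2$ along the chain.
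\end{proof}

\subsection{Approximate capture in analytic games}

Here we assume only that $H$ is subanalytic on $\Omega\times\R^n$. This holds if $A,B$ are compact subanalytic subsets of Euclidean spaces and $F$ is real analytic near $\Omega\times A\times B$.

We use the following facts on globally subanalytic sets and maps, called \emph{definable}, see \cite{dm}. The class contains the compact subanalytic sets and is closed under first order definitions. A definable set has a finite analytic stratification, and its closure has the same dimension. The connected components of the members of a definable family form a definable family. A positive definable function of $r\in(0,r_0)$ exceeds some power $r^N$ for small $r$. Continuous definable functions on compact sets satisfy the \L ojasiewicz inequality.

\begin{defin}
A real analytic submanifold $M$ is \emph{semipermeable} in either of two cases: it is a hypersurface with a continuous unit normal $\nu$ such that $H(x,\nu(x))\leq0$ on $M$; or it has codimension at least two and $H\leq0$ on $N^*M$.
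\end{defin}

\begin{thm}\label{thman}
If $H$ is subanalytic on $\Omega\times\R^n$, the following are equivalent.
\begin{itemize}
\item[(i)] $\Omega$ contains no semipermeable submanifold.
\item[(ii)] For every connected open $\Omega'\subset\Omega$ and every closed ball $\cT\subset\Omega'$, the function $T_{\cT,\Omega'}$ is finite in $\Omega'$.
\item[(iii)] For every connected open $\Omega'\subset\Omega$ and every compact $Q\subset\Omega'$ there is $N$ such that $T_{\overline B_r(y),\Omega'}(x)\leq r^{-N}$ for all $x,y\in Q$ and all small $r>0$.
\end{itemize}
\end{thm}
\begin{proof}
Clearly (iii) implies (ii). To see that (ii) implies (i), let $M$ be semipermeable and let $\Omega'$ be a small ball centered at $x_o\in M$. If $M$ is a hypersurface, let $\phi$ be the signed distance with $\nabla\phi=\nu$ on $M$. Otherwise let $\phi=-d(\cdot,M)^2$. In both cases $H(x,\nabla\phi)\leq2L|\phi|$ near $\overline{\Omega'}$. By Lemma \ref{lemeva}, starting from $x_o$ the evader keeps $\phi\geq-\gep$ for any prescribed time, as long as the state stays in $\Omega'$. So $T_{\cT,\Omega'}(x_o)=+\infty$ for every closed ball $\cT\subset\Omega'\cap\{\phi<0\}$.

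It remains to show that (i) implies (iii), and we may assume $\Omega'=\Omega$. Let $G\subset\Omega$ be a closed ball. Proposition \ref{propdoub} in the Appendix provides an integer $N_0$ and a compact definable set $E$ of dimension less than $n$, with $\partial G\subset E\subset G$, such that every $\tau=\tau_{U,\Omega}$ satisfies
\begin{equation}\label{eqdouban}
\sup_{B_{2\rho}(y)}\tau\leq\sup_{B_\rho(y)}\tau+\rho^{-N_0}\quad\hbox{if }y\in G,\ 0<\rho\leq\tfrac18,\ d(y,E)\geq4\rho.
\end{equation}

\emph{Step 1. Every $\tau_{U,\Omega}$ is finite.} Otherwise $K=\{\tau=+\infty\}$ is a nonempty, proper, relatively closed subset of $\Omega$, and it has a boundary point in $\Omega$. Take $G$ centered at that point. If $y\in G\setminus(E\cup K)$, then $\tau$ is bounded near $y$. By repeated use of (\ref{eqdouban}) it is bounded on the ball about $y$ of radius $\min\{1/8,d(y,E)/4\}$. It follows that $\partial K\cap G\subset E$.

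Among the pairs formed by an open set $V\subset\Omega$ and a compact definable set $M$ with $\emptyset\neq\partial K\cap V\subset M$, choose one for which $d=\dim M$ is minimal. We have just seen that $d<n$. By minimality, $\partial K\cap V$ is not contained in the union of the strata of $M$ of dimension less than $d$. Shrinking $V$, we may assume that it is a definable coordinate ball of an analytic chart in which $M\cap V$ is a linear slice.

Each component of $V\setminus M$ is contained in $K$ or disjoint from $K$. At least one is disjoint, since $\partial K\cap V\neq\emptyset$. If $d\leq n-2$ we get $K\cap V\subset M$, and Lemma \ref{lempur}(iii) gives $H(x,p)\leq0$ for $x\in\partial K\cap V$ and $p\perp T_xM$. If $d=n-1$, then $K\cap V$ lies on one closed side of $M$, and the same lemma gives $H(x,\nu(x))\leq0$ on $\partial K\cap V$ for the normal pointing to that side. In both cases $\partial K\cap V$ lies in the definable subset of $M\cap V$ where the semipermeability condition holds. By minimality this subset has dimension $d$, so it contains an open piece of $M$. This contradicts (i).

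\emph{Step 2. The estimate.} Covering $Q$ by the interiors of finitely many balls $G$, we may assume $B_r(y)\subset G$. Let $\tau=\tau_{B_r(y),\Omega}$. The open set $G\setminus E$ is dense in $G$ and has finitely many components. Fix a point $y_j$ in each.

By compactness, for each small $r$ there is $\delta\in(0,r]$ with the following property: whenever $B_r(y)\subset G$, some point of $B_{r/2}(y)$ is joined to some $y_j$ by a path in $\{z\in G:d(z,E)\geq\delta\}$. The supremum of these $\delta$ is a definable function of $r$. We can therefore take $\delta=r^{N_1}$ for small $r$.

Put $\rho=\delta/4$. Among the chains of points of the path that join its endpoints with steps at most $\rho$, take one with the fewest points. Nonconsecutive points are then more than $\rho$ apart, so there are at most $C\rho^{-n}$ points. On the ball of radius $\rho$ about the first one $\tau=0$. By (\ref{eqdouban}), $\tau\leq C\rho^{-n-N_0}$ on $B_\rho(y_j)$. Doubling at $y_j$ extends this bound, with a larger $C$, to a ball $U_j$ about $y_j$ that does not depend on $r$ or $y$. By (\ref{eqdpp}),
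$$\tau\leq\tau_{U_j,\Omega}+C\rho^{-n-N_0}.$$
The finitely many functions $\tau_{U_j,\Omega}$ are bounded on $Q$, by Step 1 and upper semicontinuity. This proves (iii).
\end{proof}

\begin{cor}\label{corsw}
In a switching game, suppose that the vector fields are analytic in $\Omega$ and that each mode is bracket generating at every point of $\Omega$. Then (ii) and (iii) of Theorem \ref{thman} hold.
\end{cor}
\begin{proof}
Let $M$ be semipermeable. Since $H$ is even in $p$, each normal space of $M$ is covered by the annihilators of the $\cD^b(x)$, and so it lies in one of them. Thus $M$ is the union of the finitely many relatively closed sets $\{x\in M:\cD^b(x)\subset T_xM\}$. One of them has interior in $M$. There all Lie brackets of the corresponding mode are tangent to $M$, a contradiction.
\end{proof}

\subsection{Exact capture}

\begin{defin}
Smooth vector fields $X_1,\dots,X_q$ form a \emph{chain} at $x_o$ if each $X_j$ either is the Lie bracket of two preceding fields, or satisfies
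\begin{equation}\label{eqchain}
|X_j(x)\cdot p|\leq C\Big(H(x,p)+\sum_{i<j}|X_i(x)\cdot p|\Big)
\end{equation}
for all $x$ near $x_o$ and all $p$. The fields of the second kind are called \emph{generators}.
\end{defin}

\begin{thm}\label{thmpoint}
If a chain at $x_o$ spans $\R^n$ at $x_o$, there are $k$ and $C$ such that $T(x)\leq C|x-x_o|^{1/k}$ near $x_o$, for every closed target containing $x_o$.
\end{thm}
\begin{proof}
Notice that $H\geq0$ near $x_o$, by (\ref{eqchain}) for $j=1$. We assign weights as follows: $k_1=1$; $k_j=k_i+k_l$ if $X_j=[X_i,X_l]$; and $k_j=1+\max_{i<j}k_i$ if $X_j$ is a generator.

The generators are bracket generating at $x_o$, so the theorem on graded approximations \cite{bs,he} applies to them with these weights. It provides coordinates centered at $x_o$ and dilations $\Delta_\delta x=(\delta^{r_1}x_1,\dots,\delta^{r_n}x_n)$, with positive integers $r_i$, such that the fields $X_j^\delta=\delta^{k_j}\Delta_\delta^*X_j$ converge in $C^\infty_{loc}(\R^n)$ as $\delta\to0$. The limits $\hat X_j$ of the generators are bracket generating on $\R^n$. By taking brackets, $X_j^\delta$ converges for the other members of the chain as well.

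Put $H^\delta(x,p)=H(\Delta_\delta x,\Delta_\delta^{-1}p)$. For a generator, (\ref{eqchain}) and the choice of the weights give, on bounded sets and for small $\delta$,
\begin{equation}\label{eqresc}
|X_j^\delta\cdot p|\leq C\delta\,\big(H^\delta(x,p)+|p|\big).
\end{equation}

Let $U_\delta=\Delta_\delta B_1(0)$ and $\tau_\delta=\tau_{U_\delta,\R^n}$. We claim that $\tau_\delta\leq C\delta$ on $U_{2\delta}$ for all small $\delta$. If not, there are $\delta_l\to0$ such that
$$v_l=\min\{1,\ \tau_{\delta_l}\circ\Delta_{\delta_l}/(l\delta_l)\}$$
vanishes on $B_1(0)$ and equals one at some point of $\Delta_2B_1(0)$. By Lemma \ref{lempur}(ii) and (\ref{eqresc}), on bounded sets $v_l$ is a viscosity subsolution of
$$|X_j^{\delta_l}\cdot\nabla v_l|\leq C/l+C\delta_l|\nabla v_l|.$$
The upper relaxed limit $v$ of the $v_l$ thus satisfies $|\hat X_j\cdot\nabla v|\leq0$ in $\R^n$ for each generator, see \cite[Chapter V]{bcd}. Hence $v$ is constant along the integral curves of these fields \cite[Chapter 4]{clsw}, and by Chow's theorem it is constant. But $v=0$ on $B_1(0)$ and $v=1$ somewhere. This proves the claim.

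From $U_{2\delta}$ the pursuer can now reach $U_\delta,U_{\delta/2},U_{\delta/4},\dots$ in turn, changing strategy at the successive hitting times. These times converge to a limit not larger than $C\delta$, and at that time the state is $x_o$. Since $U_\delta\supset B_{\delta^k}(0)$ for $k=\max_ir_i$, the estimate follows.
\end{proof}

For a switching game we define the distributions
$$\cE_0=\{0\},\qquad \cG_j=\bigcap_{b\in B}(\cD^b+\cE_j),\qquad \cE_{j+1}=\mathrm{Lie}(\cG_j),$$
where $\mathrm{Lie}(\cG_j)$ is spanned by the smooth sections of $\cG_j$ and their iterated brackets. A point is \emph{regular} if, successively for $j=0,\dots,n$, the distributions $\cD^b+\cE_j$, $\cG_j$ and $\cE_{j+1}$ have constant dimension near it. By semicontinuity of ranks, the regular points form an open dense set. Near a regular point $\cE_j\subset\cG_j\subset\cE_{j+1}$, and the sequence is stationary after its first repetition. Hence $\cG_n=\cE_n$, and this distribution is involutive.

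\begin{thm}\label{thmswitch}
Let $x_o$ be a regular point of a switching game. The target $\{x_o\}$ is STLC if and only if $\cE_n(x_o)=\R^n$, and in that case the estimate of Theorem \ref{thmpoint} holds. If $\cE_n(x_o)\neq\R^n$, then a target that near $x_o$ lies in the local leaf of $\cE_n$ through $x_o$ is not STLC at $x_o$.
\end{thm}
\begin{proof}
Suppose that a chain $X_1,\dots,X_q$ spans $\cE_j$ near $x_o$; for $j=0$ take the empty chain. For every $b$, a smooth section $Y$ of $\cG_j$ is locally a combination of the $f_i^b$ and the $X_i$ with smooth coefficients. Thus
$$|Y\cdot p|\leq C\Big(\sum_i|f_i^b\cdot p|+\sum_i|X_i\cdot p|\Big),$$
and the minimum over $b$ gives (\ref{eqchain}). We can therefore append a frame of $\cG_j$, and then Lie brackets, to get a chain spanning $\cE_{j+1}$. If $\cE_n(x_o)=\R^n$, Theorem \ref{thmpoint} applies.

Otherwise choose coordinates $(y,z)\in\R^{n-d}\times\R^d$, $d\geq1$, centered at $x_o$, in which $\cE_n=\{dz=0\}$. Since $\cE_n=\cG_n$,
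$$\cE_n^\perp=\sum_b(\cD^b+\cE_n)^\perp.$$
So $\cE_n^\perp$ has a smooth local frame $\theta_l(x)\cdot dz$, $l=1,\dots,d$, each element of which annihilates one of the $\cD^b$. Let $\phi$ be the maximum of the $2d$ functions $\pm\theta_l(x)\cdot z$. Then $\phi\geq c|z|$. The differential of $\theta_l\cdot z$ differs from $\theta_l\cdot dz$ by $O(|z|)$, hence
$$H(x,\pm\nabla(\theta_l\cdot z))\leq C|z|\leq C'\phi.$$
By Lemma \ref{lemeva}, from any point with $z\neq0$ the evader keeps $z\neq0$ for any prescribed time, as long as the state stays in a fixed neighborhood of $x_o$. From points near $x_o$, leaving that neighborhood takes a time bounded away from zero.
\end{proof}

\section{Examples}

When the data are unbounded, they are understood to be modified outside the bounded region under consideration.

\begin{exa}\label{exgru}(Optimality of the exponents.)
Let $k\geq2$ and $\Omega=(-1,1)^2$. The evader switches between the modes $\{\partial_1,\,x_1^{k-1}\partial_2\}$ and $\{\partial_2,\,x_2^{k-1}\partial_1\}$, so that
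$$H=\min\big\{|p_1|+|x_1^{k-1}p_2|,\ |p_2|+|x_2^{k-1}p_1|\big\}.$$
By Remark \ref{remsw}, Theorems \ref{thmfat} and \ref{thmchow} apply with this $k$. If the evader keeps the first mode, reaching $\{x_2\leq0\}$ from $(0,d)$ takes time at least $(kd)^{1/k}$ for small $d>0$. So the exponent in Theorem \ref{thmfat} is optimal.

Now let $\phi=\max\{\pm x_1,\pm x_2\}$. We have $H(x,\pm e_j)\leq\phi^{k-1}$, and Lemma \ref{lemeva} gives
$$T_{\overline B_r(0),\Omega}(x)\geq\int_r^{\phi(x)}\rho^{1-k}\,d\rho.$$
The rates of Theorem \ref{thmchow} are therefore optimal. The origin cannot be captured within $\Omega$ from any other point.
\end{exa}

\begin{exa}\label{exthree}(Three contact structures.)
In a small ball about the origin of $\R^3$, let the $\cD^b$ be the kernels of
$$dx_1+x_2\,dx_3,\qquad dx_2+x_3\,dx_1,\qquad dx_3+x_1\,dx_2.$$
These are contact forms and they are linearly independent. By Remark \ref{remsw}, every smooth fat target satisfies (\ref{eqest}) with $k=2$, and a ball of radius $r$ is captured in time $O(\log(1/r))$. On the other hand $\bigcap_b\cD^b=\{0\}$, so the pursuer cannot enforce any nonzero vector field. All points are regular and $\cE_3=\{0\}$. By Theorem \ref{thmswitch} no point is STLC.
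\end{exa}

\begin{exa}\label{exspeed}(Equal speeds.)
In $\R^3$ let $\dot x=a-b\,\nu(x)$, where $a\in\overline B_1(0)$, $b\in[-1,1]$ and $\nu=(\cos x_3,\sin x_3,0)$. Then $H=|p|-|\nu\cdot p|$. It vanishes to second order at $p=\pm\nu$, so the only function linear in $p$ and below $H$ is zero. A semipermeable manifold would be a surface orthogonal to $\nu$, and there is none since $\nu\cdot\mathrm{curl}\,\nu=-1$. By Theorem \ref{thman} every ball is captured, in time at most polynomial in $1/r$.

The game is symmetric, with the single Hamiltonian $h=(|p|^2-(\nu\cdot p)^2)/(2|p|)$. For each $x$ the field $\vec h$ vanishes on the ray through $(x,\nu(x))$, which is thus an invariant patch. By Theorem \ref{thmiff} some balls are not STLC.
\end{exa}

\begin{exa}(Switching can destroy small time capturability of a fat target.)
In $\R^3$ take the modes $\{\partial_1,\,x_1^2\partial_2,\,x_1^2\partial_3\}$ and $\{\partial_2,\,x_2^2\partial_1,\,x_2^2\partial_3\}$. Both are bracket generating, so Corollary \ref{corsw} applies. For $j=1,2$, $s\leq1/4$ and $|x|\leq1/2$ let
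$$\phi_j=x_3+(\tfrac12+2s)x_j^2,\qquad\phi=\max\{\phi_1,\phi_2\}.$$
Where $\phi_2=\phi$, the first mode gives $H(x,\nabla\phi_2)\leq2x_1^2\leq2x_2^2=\partial_s\phi_2$. The case of $\phi_1$ is symmetric. By Lemma \ref{lemeva}, from $(0,0,d)$ with $d>0$ small the evader keeps $\phi>0$ for a time independent of $d$. Hence $\{x_3+x_1^2+x_2^2\leq0\}$ is not STLC at the origin.
\end{exa}

\begin{exa}(The rank condition is not necessary.)
Over the unit ball of $\R^3$ let $H=\max\{|h_1|,|h_2|\}$ with
$$h_1=x_1p_2-x_2p_1,\qquad h_2=|x|^2|p|+(2p_3-|p|)^2/|p|.$$
Being Lipschitz and positively homogeneous, $H$ is the Hamiltonian of a game \cite{es}. For $p\neq0$ its zero set is the circular cone $\Sigma=\{x=0,\ 2p_3=|p|\}$. There $\vec h_2=0$, while $\vec h_1$ rotates the cone about its axis. So all Poisson brackets vanish on $\Sigma$. However, a conormal patch contained in $\Sigma$ lies in a ray, and $\vec h_1$ is not tangent to any ray of $\Sigma$. By Theorem \ref{thmiff} every smooth fat target is STLC at its boundary points in the unit ball.
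\end{exa}

\section{Appendix: a quantitative form of Bony's Lemma}

Let $G\subset\R^n$ be a closed ball and let $v:G\to\R$ be bounded and upper semicontinuous. Define
$$J_r(v)=\Big\{(x,p)\in G\times\R^n:\ v(z)\leq v(x)+p\cdot(z-x)+\frac{|z-x|^2}{2r}\ \hbox{ for all }z\in G\Big\}.$$
These sets increase as $r$ decreases. The case $\gep=0$ of the next statement is a version of the result of Bony \cite{bo}.

\begin{lem}\label{lembony}
There are $c,C$, depending only on $n$, with the following property. Let $g_1,g_2\in C^4_c(\R^{2n})$ be supported in $\{|p|\leq2\}$ and have $C^4$ norm at most one. If $0<r\leq1$ and $|g_1|,|g_2|\leq\gep$ on $J_{r/2}(v)$, then
$$|\{g_1,g_2\}|\leq C\Big(\frac\gep t+\frac tr\Big)\quad\hbox{on }J_r(v),\hbox{ for all }0<t\leq cr.$$
\end{lem}
\begin{proof}
Let $(x,p)\in J_r(v)$ and let $u$ be the paraboloid in the definition. Let $w$ solve (\ref{eqfront}) for the word $(g_1,g_2,-g_1,-g_2)$, and put $m(s)=\max_G(v-w(s,\cdot))$. This function is Lipschitz and $m(0)=0$.

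If the maximum at time $s$ is attained at $z$, then $(z,\nabla w(s,z))\in J_{r/2}(v)$ by (\ref{eqc2}). Moreover $m(\cdot)\geq v(z)-w(\cdot,z)$, with equality at $s$. Hence $m'(s)=-\partial_sw(s,z)\leq\gep$ for almost every $s$. By (\ref{eqtaylor}),
$$4\gep t\geq m(4t)\geq u(x)-w(4t,x)\geq t^2\{g_1,g_2\}(x,p)-Ct^3/r.$$
Exchanging $g_1$ and $g_2$ gives the bound for the other sign.
\end{proof}

\begin{prop}\label{propdoub}
Let $H$ be subanalytic on $\Omega\times\R^n$, suppose that $\Omega$ contains no semipermeable hypersurface, and let $G\subset\Omega$ be a closed ball. There are an integer $N_0$ and a compact definable set $E$, with $\partial G\subset E\subset G$ and $\dim E<n$, such that (\ref{eqdouban}) holds for every $\tau=\tau_{U,\Omega}$.
\end{prop}
\begin{proof}
Let $\pi(x,p)=x$ and
$$P=G\times\overline B_2(0),\qquad Y=\partial P\cup(G\times\{0\}),\qquad Z_0=Y\cup(P\cap\{H\leq0\}).$$
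Let $\mathcal S(\gep)$ be the class of bounded upper semicontinuous functions on $G$ that are viscosity subsolutions of $H\leq\gep$ in the interior of $G$. Call a compact definable set $Z$ with $Y\subset Z\subset Z_0$ \emph{absorbing} if there is $N$ such that
\begin{equation}\label{eqabs}
d(\zeta,Z)\leq r\quad\hbox{for all }0<r\leq\tfrac12,\ v\in\mathcal S(r^N),\ \zeta\in J_r(v)\cap P.
\end{equation}
The set $Z_0$ is absorbing. Indeed $H\leq r^N$ on $(J_r(v)\cap P)\setminus Y$, while $\max(H,0)\geq c\,d(\cdot,Z_0)^{N'}$ on $P$ for some $N'$, by the \L ojasiewicz inequality.

Consider the pairs formed by an absorbing set $Z$ and a compact definable set $E$ with $\partial G\subset E\subset G$ and $\dim E<n$. Choose one that minimizes the dimension $d$ of
$$Z^*=Z\setminus(Y\cup\pi^{-1}E),$$
where $\dim\emptyset=-1$. In the first two steps we show that $Z^*$ is empty. Suppose that it is not.

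\emph{Step 1.} By stratification there is a definable $R\subset Z^*$, open in $Z$, which is an analytic manifold of dimension $d$ and satisfies $\dim(Z^*\setminus R)<d$. We can also require that on each component of $R$ the rank of $\pi$ is constant, and that the component is coisotropic either everywhere or nowhere. Here coisotropic at a point means that the Poisson brackets of local defining functions vanish at that point. Let $R_1$ be the union of the components on which $\pi$ has rank less than $n$, and let $R_2=R\setminus R_1$.

No component of $R_2$ is coisotropic. Indeed, after reordering the coordinates, such a component is locally given by analytic equations
$$p_j-\varphi_j(x,p_{l+1},\dots,p_n)=0,\qquad j=1,\dots,l,$$
with $l\geq0$. The brackets of the left hand sides do not depend on $p_1,\dots,p_l$. If they vanish on the component, they vanish identically. By Jacobi's theorem on first order systems in involution, there is then a local analytic function $u$ with $(x,\nabla u(x))\in R_2$. Since $R_2\subset Z_0\setminus Y$, we have $\nabla u\neq0$ and $H(x,\nabla u)\leq0$. The level sets of $u$ are semipermeable, which is excluded.

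\emph{Step 2. The compact set $Z'=Z\setminus R_2$ is absorbing.} Let $g(\zeta)\in\R^{2n}$ be the difference between $\zeta$ and its nearest point in $Z$, where that point is unique. The map $g$ is definable, vanishes on $Z$, and is analytic near $R_2$. At each point of $R_2$ the differentials of its components span the conormal space, so some $\{g_i,g_j\}$ is nonzero there by Step 1.

For $0<r\leq1/2$ the set $K_r=\{\zeta\in Z:d(\zeta,Z')\geq r/2\}$ is a compact subset of $R_2$. Hence there is $\mu\in(0,r/4]$ such that, for all $\zeta\in K_r$, the map $g$ has $C^4$ norm at most $1/\mu$ on $B_\mu(\zeta)$, and one of the functions $|\{g_i,g_j\}|$ is at least $\mu$ throughout that ball. The supremum of such $\mu$ is a positive, nondecreasing, definable function of $r$. We can thus take $\mu=r^{N_1}$ for all $r\leq1/2$.

Given $\zeta\in K_r$, multiply the corresponding $g_i,g_j$ by $c\mu^5$ and by a cutoff at scale $\mu$. We obtain functions $\tilde g_1,\tilde g_2$ of $C^4$ norm at most one, supported in $B_\mu(\zeta)\subset P$ and vanishing on $Z$, such that
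\begin{equation}\label{eqlow}
|\{\tilde g_1,\tilde g_2\}|\geq c^2\mu^{11}\quad\hbox{on }B_{\mu/2}(\zeta).
\end{equation}

Let $N$ be the exponent of $Z$ in (\ref{eqabs}), let $\lambda=r^{N_2}$ with $N_2$ large, and let $v\in\mathcal S(\lambda^N)$. Suppose that $\zeta'\in J_r(v)\cap P$ and $d(\zeta',Z')>r$. We have $J_r(v)\subset J_{r/2}(v)\subset J_\lambda(v)$, so by (\ref{eqabs}) every point of $J_{r/2}(v)\cap P$ is within distance $\lambda$ of $Z$. In particular $|\zeta'-\zeta|\leq\lambda<\mu/2$ for some $\zeta\in Z$, which must lie in $K_r$. For the same reason the functions associated with $\zeta$ satisfy $|\tilde g_i|\leq C\lambda$ on $J_{r/2}(v)$. Lemma \ref{lembony} with $t=\sqrt\lambda$, together with (\ref{eqlow}) at $\zeta'$, gives
$$c^2r^{11N_1}\leq C\,r^{N_2/2-1}.$$
For $N_2$ large this fails for every $r\leq1/2$. Thus $Z'$ is absorbing, with exponent $NN_2$.

Now $E'=E\cup\overline{\pi(R_1)}$ has dimension less than $n$, and $Z'\setminus(Y\cup\pi^{-1}E')\subset Z^*\setminus R$. This contradicts the minimality of $d$. We conclude that $Z\subset Y\cup\pi^{-1}E$.

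\emph{Step 3.} Let $N_0$ be the exponent of $Z$ in (\ref{eqabs}), let $y,\rho$ be as in (\ref{eqdouban}), and assume that $m=\sup_{B_\rho(y)}\tau$ is finite. By Lemma \ref{lempur}(ii) and homogeneity,
$$v=\min\{\rho^{N_0}(\tau-m),\ \rho\}\in\mathcal S(\rho^{N_0}).$$
Suppose that $v=\rho$ at some point of $B_{2\rho}(y)$. Then the maximum of $v(z)-|z-y|^2/(8\rho)$ over $G$ exceeds $\rho/2$. Since $v\leq0$ on $B_\rho(y)$ and $v\leq\rho$ everywhere, it is attained at a point $x$ with $\rho\leq|x-y|<2\rho$. Put $p=(x-y)/(4\rho)$. Then $(x,p)\in J_\rho(v)\cap P$, $1/4\leq|p|\leq1/2$ and $d(x,E)\geq2\rho$. So $(x,p)$ is at distance at least $2\rho$ from $Y\cup\pi^{-1}E\supset Z$, which contradicts (\ref{eqabs}). Hence $\tau<m+\rho^{1-N_0}$ on $B_{2\rho}(y)$, and (\ref{eqdouban}) follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bcd} M. Bardi, I. Capuzzo-Dolcetta, \emph{Optimal Control and Viscosity Solutions of Hamilton--Jacobi--Bellman Equations}, Birkh\"auser, 1997.

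\bibitem{bfs} M. Bardi, E. Feleqi, P. Soravia, Regularity of the minimum time and of viscosity solutions of degenerate eikonal equations via generalized Lie brackets, arXiv:1907.02399.

\bibitem{bt} G. Barles, A. Tourin, Commutation properties of semigroups for first-order Hamilton--Jacobi equations and application to multi-time equations, \emph{Indiana Univ. Math. J.} 50 (2001), 1523--1544.

\bibitem{bs} R. M. Bianchini, G. Stefani, Graded approximations and controllability along a trajectory, \emph{SIAM J. Control Optim.} 28 (1990), 903--924.

\bibitem{bcn} P. Bolley, J. Camus, J. Nourrigat, La condition de H\"ormander--Kohn pour les op\'erateurs pseudo-diff\'erentiels, \emph{Comm. Partial Differential Equations} 7 (1982), 197--221.

\bibitem{bo} J.-M. Bony, Une extension du th\'eor\`eme de Holmgren sur l'unicit\'e du probl\`eme de Cauchy, \emph{C. R. Acad. Sci. Paris S\'er. A} 268 (1969), 1103--1106.

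\bibitem{ca} P. Cardaliaguet, A differential game with two players and one target, \emph{SIAM J. Control Optim.} 34 (1996), 1441--1460.

\bibitem{cv} F. Cardin, C. Viterbo, Commuting Hamiltonians and Hamilton--Jacobi multi-time equations, \emph{Duke Math. J.} 144 (2008), 235--284.

\bibitem{clsw} F. H. Clarke, Yu. S. Ledyaev, R. J. Stern, P. R. Wolenski, \emph{Nonsmooth Analysis and Control Theory}, Springer, 1998.

\bibitem{dm} L. van den Dries, C. Miller, Geometric categories and o-minimal structures, \emph{Duke Math. J.} 84 (1996), 497--540.

\bibitem{es} L. C. Evans, P. E. Souganidis, Differential games and representation formulas for solutions of Hamilton--Jacobi--Isaacs equations, \emph{Indiana Univ. Math. J.} 33 (1984), 773--797.

\bibitem{he} H. Hermes, Nilpotent and high-order approximations of vector field systems, \emph{SIAM Review} 33 (1991), 238--264.

\bibitem{ho} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, Springer, 1983.

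\bibitem{is} R. Isaacs, \emph{Differential Games}, Wiley, 1965.

\bibitem{ko} J. J. Kohn, Subellipticity of the $\bar\partial$-Neumann problem on pseudo-convex domains: sufficient conditions, \emph{Acta Math.} 142 (1979), 79--122.

\bibitem{ks} N. N. Krasovskii, A. I. Subbotin, \emph{Game-Theoretical Control Problems}, Springer, 1988.

\bibitem{kr} A. J. Krener, A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems, \emph{SIAM J. Control} 12 (1974), 43--52.

\bibitem{me} A. Melikyan, \emph{Generalized Characteristics of First Order PDEs}, Birkh\"auser, 1998.

\bibitem{po} L. S. Pontryagin, Linear differential games I, \emph{Soviet Math. Dokl.} 8 (1967), 769--771.

\bibitem{so93} P. Soravia, Pursuit-evasion problems and viscosity solutions of Isaacs equations, \emph{SIAM J. Control Optim.} 31 (1993), 604--623.

\bibitem{so} P. Soravia, A Hamiltonian approach to small time local attainability of manifolds for nonlinear control systems, arXiv:2208.13476.

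\end{thebibliography}

\end{document}
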